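# APPROXIMATION BY SPHERICAL NEURAL NETWORKS WITH SHARED ZONAL FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how the error of a zonal network on $\mathbb S^d$ depends on the number of activation functions available to its $n$ neurons. If $k$ activation functions are prescribed and $j$ more may be fitted to the target, then the best possible order of uniform approximation for functions of smoothness $r$ is
$$\min\{n^{1/(d-1)},\ (n\log(1+k+j))^{1/d}+j^{1/(d-1)}\}^{-r}.$$
One explicit sequence of smooth activation functions attains this order for all $n,k,j,r$, and the lower bound holds even in $L^1$. On $\mathbb S^2$, exponentially many prescribed activation functions are therefore needed to match sums of $n$ arbitrary zonal functions. In $L^q$ with $q<1$, one is enough.

2020 *Mathematics subject classification*: 41A25, 41A30, 41A46.

*Keywords and phrases*: neural networks, zonal function, shared activation, sharp order of approximation.

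## 1. Introduction

A feed-forward neural network with one hidden layer computes a function
$$x\mapsto\sum_{i=1}^n c_i\phi(w_i\cdot x+\theta_i),\tag{1.1}$$
with activation function $\phi$, weights $c_i,w_i$ and thresholds $\theta_i$. On the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$, $d\ge2$, it is natural to take $|w_i|=1$ and $\theta_i=0$. The result is called a zonal network.

Mhaskar, Narcowich and Ward [17] showed that, for suitable $\phi$, zonal networks approximate functions of smoothness $r$ with error $O(n^{-r/d})$; see [11] for a recent refinement. If every neuron may have its own activation function, then the exact order is $n^{-r/(d-1)}$. This is due to Maiorov [13] on the $d$-dimensional ball (see also [8]); for the sphere, see Lin, Cao and Xu [12]. Maiorov and Pinkus [15] reach the same order with networks (1.1), by storing infinitely many profiles in one function $\phi$ and using the thresholds to select among them.

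Chen and Cao [4] estimate the error of zonal networks on $\mathbb S^2$ from above and below, and their two arguments belong to these two different regimes. Their construction uses one activation function and a quadrature formula, so degree $s$ costs at least order $s^2$ neurons. Their lower estimate treats the products $c_i\hat\phi(l)$ as independent variables. This in effect gives every neuron its own activation function, and the estimate works with degree $s$ of order $n$. How many activation functions must be available before the second regime is reached, and what happens on the way?

We allow $k$ activation functions fixed in advance and $j$ more that depend on the target. For the best choice of the former, the error is shown to have the exact order $S(n,k,j)^{-r}$, where
$$S(n,k,j)=\min\{n^{1/(d-1)},\ (n\log(1+k+j))^{1/d}+j^{1/(d-1)}\}.\tag{1.2}$$
The constants do not depend on $n,k,j$, and the centres and output weights are unrestricted (Theorems 3.5 and 3.8). We also show that the lower bound fails by a power of $n$ in every $L^q$ with $q<1$ (Theorem 4.1).

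The results quoted above concern the two ends of (1.2). The lower bounds known to us for an arbitrary single generator, obtained on the torus by Maiorov [14] and by Dũng and Micchelli [6], lose a power of $\log n$. Such a loss would hide the whole effect of polynomially many activation functions. The trade-off between accuracy and the size of an unstructured library of subspaces goes back to Temlyakov [20]. Here all members of the library must be zonal, and the main task is to show that each neuron can still carry order $\log k$ useful bits.

## 2. Preliminaries

Let $\mu$ be surface measure on $\mathbb S^d$, normalized to have mass one. The inner product and the (quasi)norms $\|\cdot\|_p$ refer to $\mu$. Positive constants $c,C$ depend only on $d$, and on $r,p,q,\beta$ when these occur. For sets of functions $W,H$, put
$$\operatorname{dist}(W,H,L^q)=\sup_{f\in W}\inf_{F\in H}\|f-F\|_q.$$

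Let $H_l$ be the space of spherical harmonics of degree $l$, and let $\Pi_s=\bigoplus_{l\le s}H_l$. The Laplace–Beltrami operator $\Delta$ acts on $H_l$ as $-l(l+d-1)$. The dimension of $H_l$ is nondecreasing in $l$ and has order $(l+1)^{d-1}$. The reproducing kernel $Z_l(\omega\cdot x)$ of $H_l$ satisfies $|Z_l|\le\dim H_l$ and
$$\int Z_l(\omega\cdot x)^2\,d\mu(x)=\dim H_l,\qquad \int|\nabla_\omega Z_l(\omega\cdot x)|^2\,d\mu(x)=l(l+d-1)\dim H_l.\tag{2.1}$$

An *activation function* is a function $\phi$ on $[-1,1]$ for which $\phi(\omega\cdot x)$ is integrable in $x$. By the Funk–Hecke formula, there are numbers $\hat\phi(l)$ with
$$\int\phi(\omega\cdot x)Y(x)\,d\mu(x)=\hat\phi(l)Y(\omega),\qquad Y\in H_l.\tag{2.2}$$

Let $\Phi=(\phi_1,\dots,\phi_k)$ be a list of activation functions, and let $k,j\ge0$ with $k+j\ge1$. We write $\mathcal N_n(\Phi,j)$ for the set of networks
$$F(x)=\sum_{i=1}^n c_i\phi_{\iota_i}(\omega_i\cdot x),\qquad c_i\in\mathbb R,\quad \omega_i\in\mathbb S^d,\quad 1\le\iota_i\le k+j,\tag{2.3}$$
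in which $\phi_{k+1},\dots,\phi_{k+j}$ are arbitrary activation functions. Put $\mathcal N_n(\Phi)=\mathcal N_n(\Phi,0)$. All these sets lie in $\mathcal R_n=\mathcal N_n(\varnothing,n)$, the set of sums of $n$ arbitrary zonal functions. Moreover,
$$\Pi_s\subset\mathcal R_n\quad\text{if }\dim H_s\le n.\tag{2.4}$$
Indeed, for each $l\le s$ the functions $Z_l(\omega_i\cdot x)$ span $H_l$ unless $(\omega_1,\dots,\omega_n)$ lies in a proper real-analytic subset of $(\mathbb S^d)^n$. One choice of centres therefore serves all $l\le s$.

Smoothness is measured by $E_s(f)_p=\inf_{P\in\Pi_s}\|f-P\|_p$. For $r>0$, let
$$B_p^r=\{f:\ \|f\|_p\le1,\ E_{s-1}(f)_p\le s^{-r}\text{ for all }s\ge1\}.$$

We use the following known facts, for integers $s\ge1$.

**(A)** There are filtered de la Vallée-Poussin operators $V_s:L^1\to\Pi_{2s-1}$ that are linear, fix $\Pi_s$ and have norm at most $C$ on every $L^p$, $1\le p\le\infty$. A function with Lipschitz constant $L$ satisfies Jackson's inequality $E_s(f)_\infty\le CL/s$. Every $P\in\Pi_s$ satisfies Bernstein's inequality $|\nabla P|\le s\|P\|_\infty$. See [5].

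**(B)** There is a finite set $X\subset\mathbb S^d$ such that $\|P\|_\infty\le2\max_X|P|$ and $\sum_{x\in X}P(x)^2\le Cs^d\|P\|_2^2$ for all $P\in\Pi_s$. See [5, 7, 18].

**(C)** For each $m\ge1$ there is $C_m$ such that, for every integer $N\ge C_ms^m$, the sphere $\mathbb S^m$ has an equal-weight quadrature formula with $N$ nodes that is exact in degree $s$ [3].

## 3. Estimates of the approximation error

The construction starts from a sampling inequality. Its essential feature is that the same nodes serve all frequency bands of a given width. The proof uses an identity of Rellich type [19].

**LEMMA 3.1.** *Let $1\le w\le\lambda$ be integers and put $m=w\lambda^{d-1}$. There is a list $\Xi$ of at most $Cm$ functionals, each of the form $u\mapsto u(z)$ or $u\mapsto\lambda^{-1}\partial_eu(z)$ with $e$ a unit tangent vector at $z$, with the following property. For every set $I$ of $w$ consecutive integers in $[\lambda,2\lambda)$,*
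$$\|u\|_2^2\le\frac Cm\sum_{\xi\in\Xi}\xi(u)^2,\qquad u\in H_I:=\bigoplus_{l\in I}H_l.$$

**PROOF.** Let $\|u\|_2=1$ and put
$$\kappa=\|\nabla u\|_2^2,\qquad L=\tfrac12(|\nabla u|^2-\kappa u^2),\qquad U=u^2+\lambda^{-2}|\nabla u|^2.$$
Then $\int L\,d\mu=0$. Since $\kappa$ lies between the extreme eigenvalues of $-\Delta$ on $H_I$, we have $\lambda^2\le\kappa\le C\lambda^2$ and $\|\Delta u+\kappa u\|_2\le Cw\lambda$.

For $1\le i\le d+1$, let $X_i$ be the spherical gradient of the coordinate $x_i$, and set
$$W_i=(X_i\cdot\nabla u)\nabla u-LX_i.$$
The spherical Hessian of $x_i$ is $-x_i$ times the metric, and $\sum_iX_i\otimes X_i$ is the identity on each tangent space. Hence
$$\operatorname{div}W_i=(\Delta u+\kappa u)\,X_i\cdot\nabla u-x_i(|\nabla u|^2-d\,L),\qquad \sum_iW_i\cdot X_i=|\nabla u|^2-d\,L.$$
It follows that
$$\|\operatorname{div}W_i\|_1\le C_1w\lambda^2,\qquad |W_i|\le C\lambda^2U,\qquad \sum_i\int W_i\cdot X_i\,d\mu=\kappa.$$

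Take $h=1/(2(d+1)C_1w)$. Apply the divergence theorem to $(x_i-th)W_i$ on the zone $th\le x_i\le(t+1)h$, and sum over $i$ and $t\in\mathbb Z$. This gives
$$\lambda^2\le\kappa\le\frac{\lambda^2}2+Ch\lambda^2\sum_\Sigma\operatorname{mean}_\Sigma U,$$
where $\Sigma$ runs over the $(d-1)$-spheres $\{x_i=th\}$ with $|th|<1$. There are at most $Cw$ of these.

Since $|\nabla u|^2=\frac12\Delta(u^2)-u\Delta u$, we have $U\in\Pi_{4\lambda}$. By (C), each mean equals an average over $N\asymp\lambda^{d-1}$ points, chosen independently of $u$ and $I$. Thus $1\le Cm^{-1}\sum_zU(z)$, the sum having at most $Cm$ terms. Each $U(z)$ is a sum of $d+1$ squares of functionals of the stated form. □

Next we round coefficients without losing a logarithm in the uniform norm. The argument is an iterated rounding in the manner of Beck and Fiala [2], with the large singular directions removed as in [10]. Coordinates that resist rounding are given further binary places.

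**LEMMA 3.2.** *Let $A$ be a real matrix with $M$ columns, each of Euclidean norm at most $\gamma>0$, and let $a\in\mathbb R^M$. There are integers $t_i\ge0$ and numbers $a_i'\in2^{-t_i}\mathbb Z$ such that*
$$|a_i'-a_i|\le1,\qquad \#\{i:t_i\ge t\}\le2^{-t}M\quad(t\ge0),\qquad |A(a'-a)|_\infty\le8\gamma.$$

**PROOF.** Start with $y=a$ and all coordinates active. At step $t=0,1,\dots$, let $m$ coordinates be active. The squared singular values of the corresponding submatrix have sum at most $m\gamma^2$. So the vectors supported on these coordinates have a subspace $V$, of codimension at most $m/4$, on which $|Ae|_2\le2\gamma|e|_2$.

Consider the polytope of vectors $e\in V$ satisfying
$$\lfloor2^ty_i\rfloor\le2^t(y_i+e_i)\le\lceil2^ty_i\rceil\quad(i\text{ active}),\qquad |Ae|_\infty\le4\gamma2^{-t}.$$
It is bounded and contains $0$, so it has a vertex $e$. Since $|Ae|_2^2\le4\gamma^2m4^{-t}$, at most $m/4$ entries of $Ae$ have modulus $4\gamma2^{-t}$. A vertex is determined by its tight constraints and the equations of $V$. Hence $y_i+e_i\in2^{-t}\mathbb Z$ for at least $m/2$ active coordinates.

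Replace $y$ by $y+e$, make these coordinates inactive, and give them $t_i=t$. The process terminates at a vector $a'$. Each coordinate stays in $[\lfloor a_i\rfloor,\lceil a_i\rceil]$, and the accumulated error is at most $\sum_t4\gamma2^{-t}=8\gamma$. □

We now define the activation functions. Let $b\in\{1,2,4,\dots\}$. A *digit* is a vector $\pm2^{-t}\mathbf e_i\in\mathbb R^b$, where $\mathbf e_i$ is a coordinate vector and $t\ge0$ is an integer. Its *cost* is $t+1$. Let $Q_b$ be the set of sums of digits, with repetition allowed, of total cost at most $2b$. Weighting each multiset of digits by $2^{-\text{cost}}$ gives
$$\#Q_b\le2^{2b}\prod_{t\ge0}(1-2^{-t-1})^{-2b}\le2^{6b}.\tag{3.1}$$

For an integer $\nu\ge0$, put
$$\lambda=2^\nu,\qquad w=\max\{1,\lambda/b\},\qquad \mathcal H_\nu=\bigoplus_{\lambda\le l<2\lambda}H_l.$$
Split the integers of $[\lambda,2\lambda)$ into $\lambda/w\le b$ intervals $I_i$ of length $w$, and define
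$$K_i=\sum_{l\in I_i}Z_l,\qquad g_{b,\nu,y}=\sum_{i=1}^{\lambda/w}y_iK_i\quad(y\in Q_b).$$
Let $\phi_1^*=\sum_{l\ge0}2^{-l}Z_l$, and let $\phi_2^*,\phi_3^*,\dots$ enumerate the functions
$$\psi_{b,\varrho,y}=\sum_{\nu\ge0,\ \nu\equiv\varrho\ (\mathrm{mod}\ b)}2^{-\nu^3}g_{b,\nu,y},\qquad 0\le\varrho<b,\quad y\in Q_b,$$
in order of increasing $b$. By Markov's inequality, all of them belong to $C^\infty[-1,1]$. Put $\Phi_k^*=(\phi_1^*,\dots,\phi_k^*)$. By (3.1), this list contains every $\psi_{b,\varrho,y}$ as soon as $k\ge2^{8b}$.

The first function is used as in the quadrature method of [4, 17]. Given $P=\sum_{l\le N}P_l$ with $P_l\in H_l$ and $N\ge1$, put $P^*=\sum_l2^lP_l$. Take a formula from (C) of degree $3N$, with nodes $z_1,\dots,z_M$ and $M\le CN^d$. In the network
$$F(x)=\frac1M\sum_{i=1}^MP^*(z_i)\phi_1^*(z_i\cdot x),$$
the terms of $\phi_1^*$ with $l\le2N$ reproduce $P$. Therefore
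$$\|P-F\|_\infty\le\|P^*\|_2\sum_{l>2N}2^{-l}\dim H_l\le C2^{-N/2}\|P\|_2.\tag{3.2}$$

For a functional $\xi$ as in Lemma 3.1, let $\xi[g](x)$ denote its value on the function $\omega\mapsto g(\omega\cdot x)$.

**LEMMA 3.3.** *For $f\in\mathcal H_\nu$ and an integer $T\ge1$, there is a linear combination $G$ of at most $CT(\lambda^d/b+\lambda^{d-1})$ functions $\xi[g_{b,\nu,y}]$, with coefficients bounded by $C\|f\|_2$, such that $\|f-G\|_\infty\le2^{-T}\|f\|_2$.*

**PROOF.** Since $f-G\in\mathcal H_\nu$, it suffices to treat $T=1$ and iterate. Take $\Xi$ and $m=\max\{\lambda^d/b,\lambda^{d-1}\}$ from Lemma 3.1, and put
$$v_{\xi,i}=(m\lambda^d)^{-1/2}\xi[K_i].$$
There are $M\le C\lambda^d$ such functions, and $\|v_{\xi,i}\|_2^2\le C\lambda^{-d}$ by (2.1).

We have $\langle u,\xi[K_i]\rangle=\xi(u)$ for $u\in H_{I_i}$. By Lemma 3.1 and duality, the map $(c_\xi)\mapsto\sum_\xi c_\xi\xi[K_i]$ onto $H_{I_i}$ has a right inverse of norm at most $Cm^{-1/2}$. Hence
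$$f=\sum_{\xi,i}a_{\xi,i}v_{\xi,i},\qquad \sum_{\xi,i}a_{\xi,i}^2\le C\lambda^d\|f\|_2^2.$$

Let $X$ be given by (B) with $s=2\lambda$. The vectors $(v_{\xi,i}(x))_{x\in X}$ have Euclidean norms at most some $\gamma=\gamma(d)$. By homogeneity, assume that $\|f\|_2=32\gamma$. Lemma 3.2 gives a function $G=\sum a'_{\xi,i}v_{\xi,i}$ with $\|f-G\|_\infty\le16\gamma$, as required.

It remains to group the terms. Expand each $a'_{\xi,i}$ as an integer plus a binary fraction. This expresses the vector $(a'_{\xi,i})_i$, padded with zeros to length $b$, as a sum of digits of some total cost $L_\xi$. By Cauchy–Schwarz,
$$\sum_\xi L_\xi\le\sum_{\xi,i}(|a_{\xi,i}|+2)+\sum_{t\ge1}(t+1)2^{-t}M\le C\lambda^d.$$
A digit of cost greater than $b$ is a multiple of a vector $\mathbf e_i\in Q_b$. For fixed $\xi$, the other digits can be collected in groups of cost at most $2b$, all but one of cost at least $b$. So $(a'_{\xi,i})_i$ is a combination of at most $1+L_\xi/b$ members of $Q_b$, with coefficients bounded by $1$. Summing over $\xi$ gives at most $Cm+C\lambda^d/b$ terms. □

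**LEMMA 3.4.** *Let $\beta>0$, let $b\le n^{1/(d-1)}$ be a power of two, and let $k\ge2^{8b}$. Define the integer $\sigma$ by $s=2^\sigma\le(nb)^{1/d}<2s$. Suppose that $P\in\Pi_{s-1}$ satisfies*
$$\|P\|_2\le s^\beta,\qquad E_{2^\nu-1}(P)_2\le(s2^{-\nu})^\beta\quad(0\le\nu<\sigma).\tag{3.3}$$
*Then there is a network $F$ with at most $Cn$ neurons and activation functions from $\Phi_k^*$ such that $\|P-F\|_\infty\le C$.*

**PROOF.** Note that $s^{d-1}\le n$ and $b\le n$. Choose an integer $\nu_0$ with $N=2^{\nu_0}\le n^{1/d}<2N$. For $\nu_0\le\nu<\sigma$, apply Lemma 3.3 to the component of $P$ in $\mathcal H_\nu$, with $T=\lceil(\beta+1)(\sigma-\nu)\rceil$. The errors add up to at most $1$, and the coefficients are bounded by $Cn^\beta$. The number of terms is at most
$$C\sum_{\nu<\sigma}(\sigma-\nu)\big(2^{\nu d}/b+2^{\nu(d-1)}\big)\le C(s^d/b+s^{d-1})\le Cn.$$

Replace each $\xi[g_{b,\nu,y}]$ by $2^{\nu^3}\xi[\psi_{b,\varrho,y}]$, where $\varrho\equiv\nu\pmod b$. This introduces the extra terms $2^{\nu^3-\tau^3}\xi[g_{b,\tau,y}]$ with $\tau\equiv\nu\pmod b$ and $\tau\ne\nu$. Since $|y_i|\le2b$, Bernstein's inequality gives
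$$\|\xi[g_{b,\tau,y}]\|_\infty\le Cb\,2^{(d+1)\tau}.$$

If $\tau>\nu$, then $\tau^3-\nu^3\ge\tau^2+\nu^2$. These terms contribute at most $Cn^{\beta+2}2^{-\nu_0^2}\le C$ in total.

If $\tau<\nu$, then $\tau\le\sigma-1-b$, so the degree is less than $s2^{-b}\le n^{1/d}/2<N$. These terms add up to a polynomial $R\in\Pi_N$ with $\|R\|_\infty\le Cn^{\beta+2}2^{\sigma^3}$. Let $P_0$ be the orthogonal projection of $P$ on $\Pi_{N-1}$. By (3.2), a further $Cn$ neurons approximate $P_0-R$ within $Cn^{\beta+2}2^{\sigma^3-N/2}$. This is bounded, because $\sigma\le\log_2n$ and $N>n^{1/d}/2$.

Finally, each $\xi[\psi_{b,\varrho,y}]$ is either a neuron or a uniform limit of difference quotients formed from two neurons. □

**THEOREM 3.5.** *Let $r>0$ and $1\le q\le p\le\infty$, and suppose that $p\ge2$ or $q<p$. For all $n\ge1$ and $k+j\ge1$,*
$$\operatorname{dist}(B_p^r,\mathcal N_n(\Phi_k^*,j),L^q)\le C\,S(n,k,j)^{-r}.$$

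**PROOF.** Let $f\in B_p^r$ and $s=2^\sigma$. We first find $g\in\Pi_{s-1}$ such that $\|f-g\|_q\le Cs^{-r}$ and $cs^rg$ satisfies (3.3), with $\beta$ depending only on $r,p,q$. If $p\ge2$, take $\beta=r$ and let $g$ be a best approximation of $f$ in $L^p$.

If $q<p<2$, take $\beta=(rp+q)/(p-q)$. Successive differences of best approximations give $f=\sum_{\nu\ge0}f_\nu$, with $f_\nu\in\Pi_{2^\nu-1}$ and $\|f_\nu\|_p\le C2^{-\nu r}$. Let $\tilde f_\nu$ equal $f_\nu$ where $|f_\nu|\le M_\nu:=s^{-r}(s2^{-\nu})^\beta$, and vanish elsewhere. Then
$$\|f_\nu-\tilde f_\nu\|_q\le\big(\|f_\nu\|_p^pM_\nu^{q-p}\big)^{1/q}\le Cs^{-r}2^{\nu-\sigma}.$$
By (A), $V_{2^\nu}\tilde f_\nu$ has degree less than $2^{\nu+1}$, is bounded by $CM_\nu$, and lies within $Cs^{-r}2^{\nu-\sigma}$ of $f_\nu$ in $L^q$. So $g=\sum_{\nu<\sigma}V_{2^\nu}\tilde f_\nu$ has the required properties.

Suppose that $j=0$. For $k\ge2^8$, apply Lemma 3.4 to $cs^rg$, with $b$ the largest power of two not exceeding $\min\{n^{1/(d-1)},\frac18\log_2k\}$. For $k<2^8$, apply (3.2) to $g$ with $N=s\asymp n^{1/d}$. In both cases $s\asymp S(n,k,0)$, and we obtain error $Cs^{-r}$ with at most $C_2n$ neurons. Now replace $n$ by $\lfloor n/C_2\rfloor$, using the zero network if $n<C_2$.

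For $j\ge1$, the set $\mathcal N_n(\Phi_k^*,j)$ contains both $\mathcal N_n(\Phi_{k+j}^*)$ and $\mathcal R_{\min\{n,j\}}$. The first gives error $CS(n,k+j,0)^{-r}$. By (2.4), the second gives error $C\min\{n,j\}^{-r/(d-1)}$. The smaller of the two is at most $CS(n,k,j)^{-r}$. □

We turn to the lower bound. As in [4, 13], it compares a large family of sign combinations with the algebraic complexity of the networks. The family is a standard one.

**LEMMA 3.6.** *There are positive constants $c_0,C_0,s_0$, depending only on $d$, with the following property. For $s\ge s_0$ and $R=\lceil\exp(c_0s^d)\rceil$, there are $h_1,\dots,h_R\in\Pi_s$ with*
$$\|h_\alpha\|_2=1,\qquad \|h_\alpha\|_\infty\le C_0,\qquad |\langle h_\alpha,h_{\alpha'}\rangle|\le\tfrac12\quad(\alpha\ne\alpha').$$

**PROOF.** For $0<\rho<1$, choose $m\ge c\rho^{-d}$ disjoint caps of radius $\rho$, with centres $z_i$. Put $u_i(x)=(1-\rho^{-1}\arccos(z_i\cdot x))_+$. For $\varepsilon\in\{\pm1\}^m$, the function
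$$f_\varepsilon=\sum_i\varepsilon_iu_i\Big/\Big\|\sum_iu_i\Big\|_2$$
is bounded by $C$ and has Lipschitz constant at most $C/\rho$. Also $\langle f_\varepsilon,f_{\varepsilon'}\rangle=\varepsilon\cdot\varepsilon'/m$.

By Hoeffding's inequality and greedy selection, there are at least $\frac12e^{m/32}$ sign vectors for which all mutual inner products of the $f_\varepsilon$ have modulus at most $1/4$. Take $\rho=C'/s$, with $C'$ so large that Jackson's inequality approximates each $f_\varepsilon$ from $\Pi_s$ uniformly within $1/20$. After normalization in $L^2$, each approximant is within $1/10$ of $f_\varepsilon$ in $L^2$. These polynomials have the stated properties. □

The next lemma takes the place of the sign-counting lemma used in [4]. It avoids a factor $\log s$ by using the invariance of a network under permutations of its neurons. Its proof is given in the Appendix.

**LEMMA 3.7.** *Let $n,s,D,K$ be positive integers and $\Omega=\{1,\dots,K\}\times\mathbb S^d$. Let $\mathcal P_s$ be the space of functions on $\Omega$ that belong to $\Pi_s$ on each copy of the sphere. The functions*
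$$(c_i,z_i)_{i=1}^n\mapsto\Big(\sum_{i=1}^nc_iu(z_i)\Big)^D,\qquad u\in\mathcal P_s,$$
*on $(\mathbb R\times\Omega)^n$ span a space $\mathcal W$ with*
$$\dim\mathcal W\le C^n\Big(1+\frac{Ks^d}n\Big(\frac Dn\Big)^{d+1}\Big)^n.$$

Fix any list $\Phi$ of $k$ activation functions, put $K=k+j$, and let $s\ge s_0$. Suppose that every $h_\alpha$ has an approximant $F_\alpha\in\mathcal N_n(\Phi,j)$ with
$$\|h_\alpha-F_\alpha\|_1\le\frac1{10C_0}.\tag{3.4}$$
Then $\langle F_\alpha,h_\alpha\rangle\ge9/10$, and $|\langle F_\alpha,h_{\alpha'}\rangle|\le6/10$ for $\alpha\ne\alpha'$. We take entrywise powers, as in Alon's rank method [1]. For $D=\lceil3\log R\rceil\le Cs^d$, the matrix
$$\big(\langle F_\alpha,h_{\alpha'}\rangle^D\big)_{\alpha,\alpha'=1}^R$$
is strictly diagonally dominant. Hence the $R$ functions $F\mapsto\langle F,h_{\alpha'}\rangle^D$ are linearly independent on $\mathcal N_n(\Phi,j)$.

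On the other hand, let $F$ be given by (2.3), and let $h=\sum_{l\le s}h^{(l)}$ with $h^{(l)}\in H_l$. By (2.2),
$$\langle F,h\rangle=\sum_{i=1}^nc_iu(\iota_i,\omega_i),\qquad u(\iota,\omega)=\sum_{l\le s}\hat\phi_\iota(l)h^{(l)}(\omega).$$
Here $u\in\mathcal P_s$ depends affinely on the $J=j(s+1)$ free numbers $\hat\phi_\iota(l)$ with $\iota>k$ and $l\le s$. So $\langle F,h\rangle^D$ is a polynomial of degree at most $D$ in these numbers, with coefficients in $\mathcal W$. It follows that
$$R\le\binom{D+J}J\dim\mathcal W.$$
Put $x=n/s^d$ and $y=J/s^d$. Taking logarithms and dividing by $s^d$ gives
$$c_0\le x\log K+x\log\big(C(1+x^{-d-2})\big)+y\log\big(e(1+C/y)\big),\tag{3.5}$$
where the last term is absent if $j=0$.

Now choose
$$s=\big\lceil C_3\big((n\log(1+K))^{1/d}+j^{1/(d-1)}\big)\big\rceil.$$
Then $x\log(1+K)\le C_3^{-d}$ and $y\le2C_3^{1-d}$. If $C_3=C_3(d)$ is large enough, then $s\ge s_0$ and (3.5) is false. Therefore some $h_\alpha$ admits no approximant satisfying (3.4). Since $h_\alpha/(C_0s^r)\in B_\infty^r$,
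$$\operatorname{dist}(B_\infty^r,\mathcal N_n(\Phi,j),L^1)\ge c\big((n\log(1+k+j))^{1/d}+j^{1/(d-1)}\big)^{-r}.$$
The case $k=0$, $j=n$ gives the lower bound $cn^{-r/(d-1)}$ for $\mathcal R_n$, and hence for every $\mathcal N_n(\Phi,j)$. The two bounds together establish the following theorem.

**THEOREM 3.8.** *Let $r>0$ and $1\le p,q\le\infty$. For all $n\ge1$ and $k+j\ge1$, and every list $\Phi$ of $k$ activation functions,*
$$\operatorname{dist}(B_p^r,\mathcal N_n(\Phi,j),L^q)\ge c\,S(n,k,j)^{-r},$$
*where $c$ depends only on $d$ and $r$.*

The theorem also applies to networks (1.1) with any locally bounded Borel function $\phi$. If the pairs $(|w_i|,\theta_i)$ are confined to a fixed set of $2^B$ values, then (1.1) is a zonal network with $k=2^B$. So no such $\phi$ attains the Maiorov–Pinkus order $n^{-r/(d-1)}$ unless $B$ is at least of order $n^{1/(d-1)}$, even if directions and output weights are exact real numbers.

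## 4. Estimates in $L^q$ for $q<1$

The proof of Theorem 3.8 uses the continuity of $F\mapsto\langle F,h\rangle$, which is lost when $q<1$. The conclusion is lost as well. The idea below is that of Marcinkiewicz's universal primitives [16]; see [9] for their versions in $L^q$.

**THEOREM 4.1.** *Every $\phi$ in a dense $G_\delta$ subset of $C^1[-1,1]$ has the following property. For all $n\ge1$ and $0<q<1$, the closure of $\mathcal N_{(d+2)n}(\phi)$ in $L^q$ contains $\mathcal R_n$. Consequently, for all $r>0$,*
$$\operatorname{dist}(B_1^r,\mathcal N_n(\phi),L^q)\le Cn^{-r/(d-1)},$$
*where $C$ depends only on $d$ and $r$.*

**PROOF.** Fix $e\in\mathbb S^d$, write $t=e\cdot x$, and regard functions of $t$ as functions on the sphere. Let $e_0,\dots,e_d$ be unit vectors forming a regular simplex in $e^\perp$. Then $\sum_ie_i=0$ and $\sum_i(e_i\cdot x)^2=(d+1)(1-t^2)/d$. Consider the network with $d+2$ neurons
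$$A_h\phi(x)=\frac{2d}{(d+1)h^2}\sum_{i=0}^d\big[\phi((e\cos h+e_i\sin h)\cdot x)-\phi(e\cdot x)\big].$$
For smooth $\phi$, Taylor's formula shows that, as $h\to0$, it converges uniformly to
$$\Lambda\phi=(1-t^2)\phi''-d\,t\phi'.$$

For a polynomial $g$, $0<q<1$ and $\varepsilon>0$, let $\mathcal U(g,q,\varepsilon)$ consist of those $\phi\in C^1[-1,1]$ for which $\|A_h\phi-g\|_q^q<\varepsilon$ for some $h\in(0,1)$. This set is open. To prove that it is dense, fix a polynomial $\phi_0$ and choose $a\in C^\infty[-1,1]$ with
$$\|\Lambda\phi_0+(1-t^2)a-g\|_q^q<\varepsilon/2.$$

Let $\zeta\ge0$ be smooth and $1$-periodic, with mean one and support of length at most $\delta$ in each period. Hölder's inequality gives $\int_0^1\zeta^q\le\delta^{1-q}$. Choose a smooth periodic function $\chi$ with $\chi''=1-\zeta$, and for integers $M\ge1$ put
$$\phi_M(t)=\phi_0(t)+M^{-2}a(t)\chi(Mt).$$
Then $\phi_M\to\phi_0$ in $C^1$, and uniformly in $t$,
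$$\Lambda\phi_M=\Lambda\phi_0+(1-t^2)a(t)(1-\zeta(Mt))+O(M^{-1}).$$
The distribution of $t$ has a bounded density because $d\ge2$. Since $\|\cdot\|_q^q$ is subadditive,
$$\|\Lambda\phi_M-g\|_q^q<\varepsilon/2+C\|a\|_\infty^q\delta^{1-q}+O(M^{-q}).$$
For small $\delta$, it follows that $\phi_M\in\mathcal U(g,q,\varepsilon)$ for all large $M$. This proves density.

Intersect these sets over all rational $q$ and $\varepsilon$ and all $g$ with rational coefficients. By Baire's theorem, the intersection is a dense $G_\delta$ set. The polynomials $g$ are dense in $L^1$ among zonal functions with axis $e$, and $\|\cdot\|_q$ increases with $q$. So, for $\phi$ in the intersection, every such zonal function lies in the $L^q$ closure of $\mathcal N_{d+2}(\phi)$ for every $q<1$. Rotating and adding gives the first assertion. The second follows from (2.4). □

## 5. Conclusion

Theorems 3.5 and 3.8 give the exact cost, up to constants, of sharing activation functions. On $\mathbb S^2$, the optimal uniform error with $k$ prescribed activation functions has order
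$$\big(n\min\{n,\log(1+k)\}\big)^{-r/2}.$$
The order $n^{-r}$ therefore requires $e^{cn}$ prescribed functions, or $cn$ fitted ones. Fitting $j$ functions to the target gives no better order than prescribing $j$ of them until $j$ exceeds order $\sqrt{n\log n}$. Below $L^1$, a single generic activation function already achieves $n^{-r}$.

Two points remain open. We have not proved the upper bound for $1\le p=q<2$, and we have no lower bound matching Theorem 4.1.

## Appendix

We prove Lemma 3.7. For each $t\ge1$, fix a basis of $\mathcal P_{st}$. It has $a_t\le CK(st)^d$ elements. For $v$ in this basis, call the function $(c,z)\mapsto c^tv(z)$ a *letter of weight $t$*.

By the multinomial theorem, $(\sum_ic_iu(z_i))^D$ is a linear combination of products $\prod_{i=1}^n\ell_i(c_i,z_i)$, where each $\ell_i$ is a letter or the constant $1$ and the total weight is $D$. The power is symmetric in the $n$ pairs $(c_i,z_i)$, so each product may be replaced by its average over all permutations. This average depends only on the multiset of letters. Thus $\dim\mathcal W$ is at most the number of multisets of at most $n$ letters with total weight $D$.

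For $0<\eta\le1/2$ and $0<\rho<1$, the generating function of multisets gives
$$\dim\mathcal W\le\eta^{-n}\rho^{-D}\prod_{t\ge1}(1-\eta\rho^t)^{-a_t}\le\eta^{-n}\rho^{-D}e^{2\eta A},\qquad A=\sum_{t\ge1}a_t\rho^t.$$
Take $\rho=e^{-n/D}$, so that $A\le CKs^d(D/n)^{d+1}$, and take $\eta=n/(2(n+A))$. Then
$$\dim\mathcal W\le\big(2e^2(1+A/n)\big)^n,$$
which proves the lemma. □

## References

[1] N. Alon, "Perturbed identity matrices have high rank: proof and applications", *Combin. Probab. Comput.* **18** (2009) 3–15.

[2] J. Beck and T. Fiala, "'Integer-making' theorems", *Discrete Appl. Math.* **3** (1981) 1–8.

[3] A. Bondarenko, D. Radchenko and M. Viazovska, "Optimal asymptotic bounds for spherical designs", *Ann. of Math.* **178** (2013) 443–452.

[4] Z. Chen and F. Cao, "Approximation by spherical neural networks with zonal functions", *ANZIAM J.* **58** (2017) 238–246.

[5] F. Dai and Y. Xu, *Approximation theory and harmonic analysis on spheres and balls* (Springer, New York, 2013).

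[6] D. Dũng and C. A. Micchelli, "Multivariate approximation by translates of the Korobov function on Smolyak grids", *J. Complexity* **29** (2013) 424–437.

[7] F. Filbir and W. Themistoclakis, "Polynomial approximation on the sphere using scattered data", *Math. Nachr.* **281** (2008) 650–668.

[8] P. Geuchen, P. Salanevich, O. Schavemaker and F. Voigtlaender, "On best approximation by multivariate ridge functions with applications to generalized translation networks", arXiv:2412.08453.

[9] K.-G. Grosse-Erdmann, "Universal families and hypercyclic operators", *Bull. Amer. Math. Soc.* **36** (1999) 345–381.

[10] K. G. Larsen, "Constructive discrepancy minimization with hereditary L2 guarantees", in: *Proc. STACS 2019*.

[11] J. Li, T. Mao and J. Xu, "Sharp approximation on the sphere by linearized shallow networks with analytic activations", arXiv:2609.26276.

[12] S. Lin, F. Cao and Z. Xu, "Essential rate for approximation by spherical neural networks", *Neural Networks* **24** (2011) 752–758.

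[13] V. E. Maiorov, "On best approximation by ridge functions", *J. Approx. Theory* **99** (1999) 68–94.

[14] V. E. Maiorov, "Almost optimal estimates for best approximation by translates on a torus", *Constr. Approx.* **21** (2005) 337–349.

[15] V. Maiorov and A. Pinkus, "Lower bounds for approximation by MLP neural networks", *Neurocomputing* **25** (1999) 81–91.

[16] J. Marcinkiewicz, "Sur les nombres dérivés", *Fund. Math.* **24** (1935) 305–308.

[17] H. N. Mhaskar, F. J. Narcowich and J. D. Ward, "Approximation properties of zonal function networks using scattered data on the sphere", *Adv. Comput. Math.* **11** (1999) 121–137.

[18] H. N. Mhaskar, F. J. Narcowich and J. D. Ward, "Spherical Marcinkiewicz–Zygmund inequalities and positive quadrature", *Math. Comp.* **70** (2001) 1113–1130.

[19] F. Rellich, "Darstellung der Eigenwerte von $\Delta u+\lambda u=0$ durch ein Randintegral", *Math. Z.* **46** (1940) 635–636.

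[20] V. N. Temlyakov, "Nonlinear Kolmogorov widths", *Math. Notes* **63** (1998) 785–795.
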